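\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\last}{\operatorname{last}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Rates for Asynchronous Decentralized SGD under Non-Convexity:\\
Oblivious and Adaptive Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a decentralized network rarely compute or communicate at the same speed. Asynchronous Decentralized SGD (ADSGD) lets each agent mix whatever neighbor models it holds as soon as its own gradient is ready. For non-convex objectives with bounded delays and no bound on data heterogeneity, Zhou and Pu proved that the mean squared gradient after $K$ updates is $\mc O(K^{-1/3})$. We determine the exact exponent for the same algorithm. If the order of updates and the delays are independent of the gradient noise, the rate is $\mc O(K^{-1/2})$, and its leading term depends on neither the communication delay nor the graph. For a suitably sampled iterate this term is $\sigma\sqrt{\bar BL\Delta/(nK)}$, where $\bar B$ is the average computation delay of the $n$ agents. No algorithm improves on this in the worst case. If the schedule may react to past noise, the rate is $\mc O(K^{-2/5})$, and no choice of the two constant step sizes does better. The main tool is a block-coordinate descent inequality, applied forward in time to the objective and backward in time to the noise.
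\end{abstract}

\section{Introduction}
Training data are often held by many machines, each of which can exchange messages with only a few others. The machines then jointly solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $n\ge2$ and agent $i$ can sample stochastic gradients of the smooth, possibly non-convex function $f_i$.

Synchronous methods for \eqref{eq:problem} move at the pace of the slowest agent and the slowest link. The ADSGD method of Zhou and Pu \cite{zp} never waits. It uses no server, no gradient tracking and no reweighting of fast agents. Suppose that every agent updates at least once in $B$ iterations and that buffered models are at most $D$ iterations old. By viewing ADSGD as Asynchronous Stochastic Block Coordinate Descent (ASBCD) on a penalized objective, Zhou and Pu bound
\[
\mc G_K\triangleq\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\bar x^k)\|^2 ,
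\]
where $\bar x^k$ is the network average after $k$ updates. Their main theorem yields $\mc G_K=\mc O(K^{-1/3})$, with a coefficient that grows like $nB^2D^2$. This is slower than the $K^{-1/2}$ rate of SGD and gives no speedup in $n$. The usual analysis of decentralized SGD does not apply, because asynchronous mixing does not preserve the average.

In this work we close this gap without changing the algorithm. The answer depends on a distinction that \cite{zp} does not draw: whether the schedule of updates is fixed in advance or may depend on past gradient noise. We improve the rate and prove a matching lower bound in both cases.

\subsection{Related Work}

\textbf{Block-coordinate methods.} Decentralized gradient descent is gradient descent on a penalized objective \cite{yly,zy}. Sun, Hannah and Yin \cite{shy} analyze non-convex block-coordinate descent with bounded delays, and \cite{zp}, the closest work to ours, combines the two for stochastic gradients. We keep that framework, including its use of lower bounds on the $f_i$ in place of a heterogeneity assumption. Our Lemma~\ref{le:energy} is a weighted form of the descent argument in \cite{shy}.

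\textbf{Asynchronous decentralized methods.} Wu et al.\ \cite{wu} obtain delay-free step sizes for convex problems with exact gradients. The tracking methods of \cite{kung,rfast} handle non-convex stochastic problems with bounded delays, but their admissible step sizes are exponentially small in $n(B+D)$; see \cite[Appendix A]{zp}. Rates of order $K^{-1/2}$ for heterogeneous data are proved in \cite{lian,ekm} under independent random activations and bounded heterogeneity. We assume neither.

\textbf{Time-optimal methods.} Malenia SGD \cite{tr23} and its decentralized counterpart Amelie SGD \cite{tr24} attain optimal time complexities by gathering gradients from all agents before each model update. Rescaled ASGD \cite{rasgd} matches their leading term without gathering. It uses a server and step sizes proportional to fixed computation times, and it assumes bounded heterogeneity. We obtain a leading term of the same form for ADSGD (Appendix~\ref{sec:compare}). Delays that depend on the sample being processed are studied in \cite{dahan}. Our adaptive schedules are different: they see only past samples, so every gradient stays unbiased.

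\textbf{Proof techniques.} Subtracting a linear process that carries the noise is a standard device for stochastic PDEs \cite{dpd}. It is related to the virtual iterates of \cite{mania} and their restarted version \cite{corr}. Our variance bound is suggested by the link between noisy Gauss--Seidel iterations and Gibbs sampling \cite{gibbs}. The proof of Theorem~\ref{th:weighted} uses a weighted average in the manner of \cite{tba} and a corrector of the kind used in stochastic approximation \cite{bmp}.

\subsection{Main Contributions}
Let $L$ be the smoothness constant, $\sigma^2$ the noise variance and $\Delta$ the average initial gap of the $f_i$.
\begin{itemize}
\item For schedules independent of the noise, we prove $\mc G_K=\mc O\big(\frac Bn\sigma\sqrt{L\Delta/K}\big)$ up to lower-order terms, with step sizes independent of $B$ (Theorem~\ref{th:main} and Corollary~\ref{co:main}). When $B=\mc O(n)$, this is the rate of centralized SGD with $K$ samples.
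\item For unequal speeds, a suitably sampled iterate has leading term $\sigma\sqrt{\bar BL\Delta/(nK)}$, where $\bar B\le B$ is the average computation delay (Theorem~\ref{th:weighted}). In the worst case this is optimal among all algorithms (Proposition~\ref{pr:lower}).
\item For schedules that react to past noise, we prove $\mc G_K=\mc O(K^{-2/5})$ (Theorem~\ref{th:adaptive}) and a matching lower bound for ADSGD (Theorem~\ref{th:lower}). So independence cannot be dropped from the first two results.
\end{itemize}

\section{The algorithms}
\subsection{ASBCD}
The counter $k$ increases by one at every update in the network. A \emph{schedule} specifies, for each $k\ge0$, the active block $i_k$ and indices $s_j^k\in\{0,\dots,k\}$ with $s_{i_k}^k=k$. For any sequence $\mbf u^k=(u_1^k,\dots,u_n^k)$, the delayed view is
\[
\hat{\mbf u}^k=(u_1^{s_1^k},\dots,u_n^{s_n^k}).
\]
A sequence \emph{follows the schedule} if step $k$ changes only block $i_k$. ASBCD on a function $\Phi$, with step size $\beta$ and noise $\xi_k$, follows the schedule with
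\begin{equation}\label{eq:asbcd}
x_{i_k}^{k+1}=x_{i_k}^k-\beta\big(\nabla_{i_k}\Phi(\hat{\mbf x}^k)+\xi_k\big).
\end{equation}

\subsection{ADSGD}
All agents start at the same point $x^0$. Each agent buffers the last model received from each neighbor while it computes a stochastic gradient at its own model. When agent $i=i_k$ obtains $g_k=\nabla f_i(x_i^k)+\xi_k$, it sets
\begin{equation}\label{eq:adsgd}
x_i^{k+1}=(1-\gamma)x_i^k+\gamma\sum_{j}w_{ij}x_j^{s_j^k}-\beta g_k,\qquad \gamma\triangleq\beta/\alpha,
\end{equation}
and sends the result to its neighbors. Here $W=(w_{ij})$ is the mixing matrix, and we put $s_j^k=k$ for non-neighbors. This is the double-step-size method in the main theorem of \cite{zp}. With $Q=I-W$, it is \eqref{eq:asbcd} for $\Phi=L_\alpha$, where
\[
F(\mbf x)=\sum_{i=1}^n\big(f_i(x_i)-f_i^*\big),\qquad
L_\alpha(\mbf x)=F(\mbf x)+\frac{\langle\mbf x,Q\mbf x\rangle}{2\alpha},
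\]
and $f_i^*$ is a lower bound on $f_i$.

\subsection{Notation}
Matrices of size $n\times n$ act blockwise on stacked vectors, and $[\mbf u]_i$ is block $i$. We write $\bar u=\frac1n\sum_iu_i$ and $\mbf u^\perp=(u_i-\bar u)_{i=1}^n$. The standard basis of $\R^n$ is $\mbf e_1,\dots,\mbf e_n$, the all-ones vector is $\one$, and $(k)^+=\max\{k,0\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. The objective in \cite{zp} is $nf$, so we divide its bounds by $n^2$ when comparing.

\section{Convergence Analysis}
\subsection{Assumptions}

\begin{assumption}\label{as:smooth}
Each $f_i$ is $L$-smooth and satisfies $f_i\ge f_i^*$. The number $\Delta>0$ satisfies $\frac1n\sum_i(f_i(x^0)-f_i^*)\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:noise}
There is a filtration $(\mc F_k)$ such that $i_k$, $(s_j^k)_j$ and $\xi_0,\dots,\xi_{k-1}$ are $\mc F_k$-measurable, $\E[\xi_k|\mc F_k]=0$, and $\E[\|\xi_k\|^2|\mc F_k]\le\sigma^2$.
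\end{assumption}

\begin{assumption}[Asynchrony]\label{as:async}
Agent $i$ is active at least once in any $B_i$ consecutive iterations, and $s_j^k\ge k-D$ for all $j,k$. We write $B=\max_iB_i\ge n$ and $\bar B=\frac1n\sum_iB_i$.
\end{assumption}

\begin{assumption}\label{as:W}
$W$ is a symmetric stochastic matrix whose graph is connected. We write $\rho=\min\{1,1-\lambda_2(W)\}>0$, where $\lambda_2$ is the second largest eigenvalue.
\end{assumption}

With $B_i\equiv B$ these are the assumptions of \cite{zp}. We call the schedule \emph{oblivious} if it is deterministic. A random schedule that is independent of the samples reduces to this case by conditioning. A general schedule is called \emph{adaptive}.

Two further parameters sharpen the bounds. Let $\mu_{kt}=w_{i_ki_t}$ if $s_{i_t}^k\le t<k$, that is, if update $k$ misses update $t$. Let $\mu_{kt}=0$ otherwise. Let the constant $\tau$ bound all row and column sums of $(\mu_{kt})$. Let the constant $m$ bound the number of updates of any one agent in $B$ consecutive iterations. The values $\tau=D$ and $m=B$ are always valid. Throughout, the step sizes satisfy
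\begin{equation}\label{eq:steps}
\kappa\triangleq\frac{\alpha L}{\rho}\le1,\qquad \gamma\le\frac1{4(\tau+1)},
\end{equation}
and we define
\[
\chi=\gamma(\tau+3\sqrt m),\qquad C_0=1+2\chi^2\le\tfrac54+36\gamma^2m,\qquad
\Delta_K=\Delta+\frac{2K\beta^2L\sigma^2}{n}\Big(\frac1n+\kappa\Big).
\]

\subsection{Convergence of ASBCD}
The function $L_\alpha$ has curvature of order $1/\alpha$, so a direct descent argument pays order $\gamma\sigma^2$ for the noise. Most of that curvature comes from the quadratic penalty, whose response to noise is linear and can be subtracted. Let $H=LI+Q/\alpha$, and let $\bfeta^k$ follow the schedule with
\begin{equation}\label{eq:eta}
\bfeta^0=0,\qquad \eta_{i_k}^{k+1}=\eta_{i_k}^k-\beta\big([H\hat{\bfeta}^k]_{i_k}+\xi_k\big).
\end{equation}
This is ASBCD on a quadratic, driven by the same noise as \eqref{eq:adsgd}. It appears only in the analysis. Put $\mbf y^k=\mbf x^k-\bfeta^k$.

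\begin{lemma}\label{le:main}
Let Assumptions \ref{as:smooth}--\ref{as:W} and \eqref{eq:steps} hold, let the schedule be oblivious, and let $K\ge B$. Then for all $k\le K$ and $v\in\R^n$,
\begin{align}
\E\Big\|\sum_iv_i\eta_i^k\Big\|^2&\le\beta\sigma^2\Big(\frac{(\one^Tv)^2}{nL}+\frac{\alpha\|v\|^2}{\rho}\Big),\label{eq:var}\\
\E L_\alpha(\mbf y^k)&\le n\Delta_K,\qquad
\sum_{t<K}\E\|\nabla L_\alpha(\mbf y^t)\|^2\le\frac{4C_0nB\Delta_K}{\beta}.\label{eq:ybounds}
\end{align}
\end{lemma}

The factor $1/n$ in \eqref{eq:var} gives the linear speedup. It holds for every order of updates, and its proof needs no mixing estimate for the delayed system.

\subsection{Convergence of ADSGD}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:smooth}--\ref{as:W} and \eqref{eq:steps} hold, and let the schedule be oblivious. For $K\ge B$, the iterates \eqref{eq:adsgd} satisfy
\[
\mc G_K\le\Big(\frac{50C_0B}{\beta K}+6\kappa^2L\Big)
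\Big(\Delta+\frac{2K\beta^2L\sigma^2}{n}\Big(\frac1n+\kappa\Big)\Big).
\]
\end{theorem}

\begin{corollary}\label{co:main}
In Theorem~\ref{th:main}, fix $\gamma\le\frac1{4(\tau+1)}$ and write $p=\gamma\rho$ and $\bar K=K/n$. Choose $\alpha=\beta/\gamma$ and
\[
\beta=\min\Big\{\sqrt{\frac{n\Delta}{L\sigma^2\bar K}},\ \Big(\frac{p\Delta}{L^2\sigma^2\bar K}\Big)^{1/3},\ \frac1L\Big(\frac{p^2}{\bar K}\Big)^{1/3},\ \frac pL\Big\}.
\]
Then
\[
\mc G_K\le280\,C_0\frac Bn\left(\sigma\sqrt{\frac{L\Delta}{K}}
+\Big(\frac{L\Delta\sigma}{\sqrt p\,\bar K}\Big)^{2/3}
+\frac{L\Delta}{(p\bar K)^{2/3}}+\frac{L\Delta}{p\bar K}\right).
\]
\end{corollary}

\begin{remark}
If also $\gamma\le1/(12\sqrt m)$, then $C_0\le3/2$. To keep the step sizes independent of $B$, as in \cite{zp}, take $\tau=D$ and $\gamma=\min\{\frac1{4(D+1)},K^{-1/8}\}$. Then $C_0\le\frac54+36BK^{-1/4}$, and
\[
\mc G_K\le350\,\frac Bn\,\sigma\sqrt{\frac{L\Delta}K}+\mc O(K^{-7/12}).
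\]
The communication delay and the graph affect only the second term.
\end{remark}

\begin{remark}
Synchronous decentralized SGD is the case $B=n$ and $m=\tau=1$. Corollary~\ref{co:main} then has the form of the synchronous bound of \cite{unified}, with $L\Delta$ in place of the squared heterogeneity.
\end{remark}

When speeds are very unequal, many updates of the fast agents have almost no influence on the result. Weighting each iteration by its influence improves the factor $B/n$ to $\sqrt{\bar B/n}$.

\begin{theorem}\label{th:weighted}
Let Assumptions \ref{as:smooth}--\ref{as:W} hold with an oblivious schedule, and take $\tau=D$. Suppose $\gamma\le\frac1{4(D+1)}$, $\kappa\le\frac1n$ and $K\ge\frac{4\sqrt nB}{\gamma\rho}$. There are weights $a_k\in[0,1]$, determined by the schedule, $W$, $\gamma$ and $K$, whose sum $A=\sum_{k<K}a_k$ is at least $K/(3\bar B)$ and for which
\[
\sum_{k<K}\frac{a_k}{A}\E\|\nabla f(\bar x^k)\|^2\lesssim
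\frac{\bar B\Delta}{\beta K}+\frac{\beta L\sigma^2}{n}+n^2(D+1)^2\bar B\kappa^2\Gamma,
\]
where $\Gamma=\sigma^2+L\Delta_K+C_0B\Delta_K/(\beta K)$.
\end{theorem}

\begin{corollary}\label{co:weighted}
Let $\sigma>0$, $\gamma=\frac1{4(D+1)}$ and $\beta=\sqrt{n\bar B\Delta/(L\sigma^2K)}$. The conditions on $\kappa$ and $K$ in Theorem~\ref{th:weighted} hold once
$K\ge\max\big\{\frac{4\sqrt nB}{\gamma\rho},\frac{n^3\bar BL\Delta}{(\gamma\rho\sigma)^2}\big\}$, and then
\[
\min_{k<K}\E\|\nabla f(\bar x^k)\|^2\le\sum_{k<K}\frac{a_k}{A}\E\|\nabla f(\bar x^k)\|^2
\lesssim\sigma\sqrt{\frac{\bar BL\Delta}{nK}}+\frac{C_1L\Delta}{K}\Big(1+\frac{L\Delta}{\sigma^2}\Big),
\]
where $C_1=C_0n^2B\bar B^3(D+1)^4/\rho^2$.
\end{corollary}

The weights are used only to select the output. They can be computed from a log of the schedule by the scalar backward recursion \eqref{eq:adjoint}.

Finally, we allow the schedule to react to the past.

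\begin{theorem}\label{th:adaptive}
Let Assumptions \ref{as:smooth}--\ref{as:W} and \eqref{eq:steps} hold, with a possibly adaptive schedule. For $K\ge B$,
\[
\mc G_K\le\Big(\frac{43C_0B}{\beta K}+4\kappa^2L\Big)\Big(\Delta+\frac{\gamma(\tau+1)\beta K\sigma^2}{n}\Big)+\frac{32\chi^2B\sigma^2}{n}.
\]
In particular, $\alpha=\rho K^{-1/5}/L$ and $\gamma=K^{-2/5}/(4(\tau+1))$ give $\mc G_K=\mc O(K^{-2/5})$.
\end{theorem}

\section{Lower Bounds}
\subsection{Oblivious Schedules}
A short reduction to the lower bound of Arjevani et al.\ \cite{arjevani} shows that the leading term of Corollary~\ref{co:weighted} is optimal in the worst case over schedules.

\begin{proposition}\label{pr:lower}
For all $B\ge n\ge2$ there is an oblivious schedule with $B_i\equiv B$ and no communication delay that has the following property. Let $L,\Delta,\sigma>0$ and $K\ge CB\max\{1,\sigma^2/(nL\Delta)\}$, where $C$ is an absolute constant. Consider any randomized algorithm that queries one stochastic gradient of $f_{i_k}$ at each iteration $k<K$. On some instance satisfying Assumptions \ref{as:smooth} and \ref{as:noise}, its output obeys
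\[
\E\|\nabla f(x^{\rm out})\|^2\gtrsim\sigma\sqrt{BL\Delta/(nK)}.
\]
\end{proposition}

\subsection{Adaptive Schedules}
Noise keeps two agents at a distance of order $\beta\sigma/\sqrt\gamma$. If the schedule favors the agent with the smaller value, mixing pushes the average upward. This acts like a gradient bias of order $\sqrt\gamma\,\sigma$, and it makes Theorem~\ref{th:adaptive} tight in $K$.

\begin{theorem}\label{th:lower}
Let $n=2$, $d=1$, $W=\frac12\one\one^T$, $L=\sigma=\Delta=1$ and $B=3$, with no communication delay. For every $K\ge2$ and all step sizes $0<\beta\le\alpha$, there are quadratic objectives, a noise sequence and an adaptive schedule satisfying Assumptions \ref{as:smooth}--\ref{as:W} for which \eqref{eq:adsgd} has $\mc G_K\gtrsim K^{-2/5}$.
\end{theorem}

The range $\beta\le\alpha$ contains every pair of step sizes that the main theorem of \cite{zp} allows for this $W$. It also contains the single-step-size method $\beta=\alpha$.

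\section{Conclusion}
With tuned constant step sizes, ADSGD converges at rate $\Theta(K^{-1/2})$ under oblivious schedules and $\Theta(K^{-2/5})$ under adaptive ones, with no bound on data heterogeneity. In the oblivious case a sampled iterate attains the optimal leading term. We do not claim that the lower-order terms are optimal. We also leave open whether the factor $B/n$ for the uniform average $\mc G_K$ can be reduced to $\sqrt{B/n}$. As in \cite{zp}, our upper bounds require the mixing weight $\gamma$ to shrink as the communication delay grows.

\newpage
\appendix
\section*{Appendix}
\section{Algorithm Comparison}\label{sec:compare}
Table~\ref{tab:rates} lists the guarantees for ADSGD. The algorithm is the same in every row, and so are its memory and communication costs per update.

\begin{table}[h]
\centering
\caption{Leading terms of the bounds on the expected squared gradient.}
\label{tab:rates}
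\begin{tabular}{llll}
\toprule
Result & Schedule & Average & Leading term\\
\midrule
\cite{zp} & not distinguished & uniform & $(nB^2D^2+\rho^{-1})L\Delta K^{-1/3}$, plus noise terms\\
Theorem \ref{th:adaptive} & adaptive & uniform & order $K^{-2/5}$, tight for ADSGD\\
Corollary \ref{co:main} & oblivious & uniform & $(B/n)\,\sigma\sqrt{L\Delta/K}$\\
Corollary \ref{co:weighted} & oblivious & weighted & $\sqrt{\bar B/n}\;\sigma\sqrt{L\Delta/K}$, minimax optimal\\
\bottomrule
\end{tabular}
\end{table}

\subsection{On Step Sizes}
The condition in \cite{zp} is $\beta(D+\frac12)\big(L+\frac{1-\lambda_n(W)}{\alpha}\big)<1$, where $\lambda_n$ is the smallest eigenvalue. Suppose $\kappa\le1$ and $1-\lambda_n(W)$ is of constant order. Then this agrees with \eqref{eq:steps} for $\tau=D$ up to a constant factor. The bound in \cite{zp} contains a term of order $\kappa L\Delta$, so it too is informative only for small $\kappa$.

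\subsection{On Wall-Clock Time}
Suppose agent $i$ needs time $T_i$ per gradient and messages take bounded time. Put $\Lambda=\sum_j1/T_j$ and $\bar T=\frac1n\sum_jT_j$, so that $n\le\bar T\Lambda$. Between consecutive updates of $i$, agent $j$ updates at most $T_i/T_j+1$ times. We may therefore take $B_i\le T_i\Lambda+n$, which gives $\bar B\le2\bar T\Lambda$. By time $T\ge2\bar T$ there have been $K\ge T\Lambda-n\ge T\Lambda/2$ updates. The leading term of Corollary~\ref{co:weighted} is thus at most
\[
2\sigma\sqrt{\bar TL\Delta/(nT)}.
\]
It depends on the mean computation time, as in \cite{tr23,tr24,rasgd}. The leading terms in those papers use the smoothness constant and the initial gap of $f$ itself, which can be smaller than our $L$ and $\Delta$. The gathering methods \cite{tr23,tr24} also have smaller lower-order terms.

\section{Convergence Proof}
All iterates have finite second moments, by induction and the Lipschitz continuity of the gradients. Condition \eqref{eq:steps} gives
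\[
\alpha L\le1,\qquad \beta L=\gamma\rho\kappa\le\kappa/4,\qquad \theta\triangleq2\gamma(\tau+1)\le\tfrac12 .
\]
If $\mbf u^k$ follows the schedule with increments $\delta_k=u_{i_k}^{k+1}-u_{i_k}^k$, the definition of $\mu_{kt}$ gives
\begin{equation}\label{eq:missed}
\hat u_{i_k}^k=u_{i_k}^k,\qquad [Q\hat{\mbf u}^k]_{i_k}=[Q\mbf u^k]_{i_k}+\sum_{t<k}\mu_{kt}\delta_t .
\end{equation}

\subsection{Proof of Lemma \ref{le:main}}
We first prove three deterministic lemmas. The hypotheses of the first are unchanged when time is reversed.

\begin{lemma}\label{le:energy}
Let $\Phi(\mbf u)=\sum_i\phi_i(u_i)+\frac{1}{2\alpha}\langle\mbf u,Q\mbf u\rangle$, where each $\phi_i$ is $L$-smooth. Let $\mbf u^{k+1}$ be obtained from $\mbf u^k$ by adding $\delta_k$ to some block $j_k$. Let $(\mu'_{kt})_{t<k}$ be nonnegative with row and column sums at most $\tau$, and put
$r_k=\nabla_{j_k}\Phi(\mbf u^k)+\frac1\alpha\sum_{t<k}\mu'_{kt}\delta_t$. Then for every $N$,
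\[
\Phi(\mbf u^N)-\Phi(\mbf u^0)\le\sum_{k<N}\Big(\langle r_k,\delta_k\rangle+\frac{\theta}{2\beta}\|\delta_k\|^2\Big).
\]
\end{lemma}
\begin{proof}
In a single block, $\Phi$ is smooth with constant at most $L+1/\alpha\le2/\alpha$. Hence
\[
\Phi(\mbf u^{k+1})-\Phi(\mbf u^k)\le\langle r_k,\delta_k\rangle-\frac1\alpha\sum_{t<k}\mu'_{kt}\langle\delta_t,\delta_k\rangle+\frac1\alpha\|\delta_k\|^2 .
\]
Sum over $k$ and use $|\langle\delta_t,\delta_k\rangle|\le\frac12(\|\delta_t\|^2+\|\delta_k\|^2)$. The cross terms contribute at most $\frac\tau\alpha\sum_k\|\delta_k\|^2$, and $\frac{\tau+1}\alpha=\frac\theta{2\beta}$.
\end{proof}

\begin{lemma}\label{le:adjoint}
Let $\lambda\in[0,L]$ and $H_\lambda=\lambda I+Q/\alpha$. Let $\mbf u^k$ follow the schedule from $\mbf u^0=0$ with increments $\delta_k=-\beta([H_\lambda\hat{\mbf u}^k]_{i_k}+\zeta_k)$. For every $v\in\R^n$ and $N$ there are scalars $a_0,\dots,a_{N-1}$, not depending on the inputs $\zeta_k$, such that
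\[
\sum_iv_iu_i^N=-\beta\sum_{k<N}a_k\zeta_k,\qquad
\frac{3\beta}4\sum_{k<N}a_k^2\le v^Tq-\frac12q^TH_\lambda q,
\]
where $q=\beta\sum_{k<N}a_k\mbf e_{i_k}$.
\end{lemma}
\begin{proof}
Let $M$ be the strictly lower triangular $N\times N$ matrix with $M_{kt}=(H_\lambda)_{i_ki_t}+\mu_{kt}/\alpha$ for $t<k$. By \eqref{eq:missed}, $[H_\lambda\hat{\mbf u}^k]_{i_k}=\sum_{t<k}M_{kt}\delta_t$. Thus $(I+\beta M)\delta=-\beta\zeta$. Since $\sum_iv_iu_i^N=\sum_kv_{i_k}\delta_k$, the identity holds for the solution of $(I+\beta M^T)a=(v_{i_t})_{t<N}$, that is,
\begin{equation}\label{eq:adjoint}
a_t=v_{i_t}-\beta\sum_{t<k<N}M_{kt}a_k .
\end{equation}
Let $q^t=\beta\sum_{t\le k<N}a_k\mbf e_{i_k}$ and $\Phi(u)=\frac12u^TH_\lambda u-v^Tu$ for $u\in\R^n$. Because $H_\lambda$ is symmetric, \eqref{eq:adjoint} reads
\[
-a_t=\nabla_{i_t}\Phi(q^{t+1})+\frac1\alpha\sum_{t<k<N}\mu_{kt}\,\beta a_k .
\]
So Lemma~\ref{le:energy} applies to the reversed sequence $0=q^N,q^{N-1},\dots,q^0=q$, with the transposed array $\mu$, increments $\beta a_t$ and residuals $-a_t$. It gives $\Phi(q)\le-\beta(1-\frac\theta2)\sum_ta_t^2\le-\frac{3\beta}4\sum_ta_t^2$.
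\end{proof}

\begin{lemma}\label{le:window}
Let $K\ge B$, and let $\mbf u^k$ follow the schedule with increments $\delta_k$. Put $r_k=\nabla_{i_k}L_\alpha(\hat{\mbf u}^k)$, $R^2=\sum_{k<K}\|r_k\|^2$ and $S^2=\beta^{-2}\sum_{k<K}\|\delta_k\|^2$. Then
\[
\sum_{k<K}\|\nabla L_\alpha(\mbf u^k)\|^2\le2B(R+\chi S)^2\le2BC_0\big(R^2+\tfrac12S^2\big).
\]
\end{lemma}
\begin{proof}
Cover $\{0,\dots,K-1\}$ by subintervals of length $B$, so that each index lies in at most two of them. Fix one such interval $J$ and let $\ell_j=\sum_{t\in J:\,i_t=j}\|\delta_t\|$. Then $\|\ell\|^2\le m\sum_{t\in J}\|\delta_t\|^2$. Each agent $i$ is active at some $t_i\in J$, and for $k\in J$,
\[
\|\nabla_iL_\alpha(\mbf u^k)-\nabla_iL_\alpha(\mbf u^{t_i})\|\le L\ell_i+\frac{\ell_i+[W\ell]_i}{\alpha}\le\frac{[(2I+W)\ell]_i}{\alpha}.
\]
The $t_i$ are distinct and $\|2I+W\|\le3$. Therefore
\[
\|\nabla L_\alpha(\mbf u^k)\|\le\Big(\sum_{t\in J}\|\nabla_{i_t}L_\alpha(\mbf u^t)\|^2\Big)^{1/2}+\frac{3\sqrt m}{\alpha}\Big(\sum_{t\in J}\|\delta_t\|^2\Big)^{1/2}.
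\]
Summing the squares over $k\in J$ and over $J$, Minkowski's inequality gives
\[
\Big(\sum_{k<K}\|\nabla L_\alpha(\mbf u^k)\|^2\Big)^{1/2}\le\sqrt{2B}\Big[\Big(\sum_{t<K}\|\nabla_{i_t}L_\alpha(\mbf u^t)\|^2\Big)^{1/2}+3\gamma\sqrt m\,S\Big].
\]
The matrix $(\mu_{kt})$ has spectral norm at most $\tau$, since its row and column sums are at most $\tau$. By \eqref{eq:missed}, the first term in the bracket is therefore at most $R+\gamma\tau S$. This proves the first inequality, and the second is Cauchy--Schwarz.
\end{proof}

We now prove \eqref{eq:var}. Apply Lemma~\ref{le:adjoint} with $\lambda=L$, $\zeta=\xi$ and $N=k$. The schedule is oblivious, so the coefficients are deterministic. Martingale differences are orthogonal, and $v^Tq-\frac12q^THq\le\frac12v^TH^{-1}v$. Hence
\[
\E\Big\|\sum_iv_i\eta_i^k\Big\|^2\le\beta^2\sigma^2\sum_{t<k}a_t^2\le\beta\sigma^2v^TH^{-1}v .
\]
The matrix $H$ has eigenvalue $L$ on $\one$ and eigenvalues at least $\rho/\alpha$ on the orthogonal complement. This gives \eqref{eq:var}. Taking $v=\mbf e_i$, $v=\one/n$ and $v=\mbf e_i-\one/n$, we obtain
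\begin{equation}\label{eq:etabounds}
L^2\E\|\eta_i^k\|^2\le\beta L\sigma^2\Big(\frac1n+\kappa\Big),\quad
L^2\E\|\bar\eta^k\|^2\le\frac{\beta L\sigma^2}{n},\quad
L^2\E\|(\bfeta^k)^\perp\|^2\le n\kappa^2\sigma^2 .
\end{equation}

To prove \eqref{eq:ybounds}, subtract \eqref{eq:eta} from \eqref{eq:adsgd}. The noise cancels, and $\mbf y^k$ has increments $\delta_k=-\beta(r_k+\varepsilon_k)$, where
\[
r_k=\nabla_{i_k}L_\alpha(\hat{\mbf y}^k),\qquad
\varepsilon_k=\nabla f_{i_k}(x_{i_k}^k)-\nabla f_{i_k}(y_{i_k}^k)-L\eta_{i_k}^k .
\]
In particular $\|\varepsilon_k\|\le2L\|\eta_{i_k}^k\|$, with no factor $1/\alpha$. Moreover,
\[
\langle r_k,\delta_k\rangle=-\frac\beta2\big(\|r_k\|^2+\beta^{-2}\|\delta_k\|^2-\|\varepsilon_k\|^2\big).
\]
By \eqref{eq:missed}, Lemma~\ref{le:energy} applies with $\Phi=L_\alpha$. Since $L_\alpha(\mbf y^0)\le n\Delta$, for $N\le K$ it gives
\[
L_\alpha(\mbf y^N)+\frac\beta2\sum_{k<N}\Big(\|r_k\|^2+\frac{\|\delta_k\|^2}{2\beta^2}\Big)\le n\Delta+\frac\beta2\sum_{k<N}\|\varepsilon_k\|^2 .
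\]
By \eqref{eq:etabounds}, the right side has expectation at most $n\Delta_K$. As $L_\alpha\ge0$, we get $\E L_\alpha(\mbf y^N)\le n\Delta_K$ and $\E[R^2+\frac12S^2]\le2n\Delta_K/\beta$. Lemma~\ref{le:window} completes the proof. \qed

\subsection{Proof of Theorem \ref{th:main}}
\begin{lemma}\label{le:transfer}
For every $\mbf u$ we have $\|\nabla F(\mbf u)\|^2\le2L\,L_\alpha(\mbf u)$ and
\[
L\|\mbf u^\perp\|\le\kappa\big(\|\nabla L_\alpha(\mbf u)\|+\|\nabla F(\mbf u)\|\big),\qquad
\sqrt n\|\nabla f(\bar u)\|\le2\|\nabla L_\alpha(\mbf u)\|+\kappa\|\nabla F(\mbf u)\| .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\|\nabla f_i\|^2\le2L(f_i-f_i^*)$ and $F\le L_\alpha$. The second follows from $\rho\|\mbf u^\perp\|\le\|Q\mbf u\|$ and $Q\mbf u=\alpha(\nabla L_\alpha(\mbf u)-\nabla F(\mbf u))$. Since $\one^TQ=0$, we have $\sum_i\nabla f_i(u_i)=\sum_i\nabla_iL_\alpha(\mbf u)$. Hence $\sqrt n\|\nabla f(\bar u)\|\le\|\nabla L_\alpha(\mbf u)\|+L\|\mbf u^\perp\|$, and the third claim follows because $\kappa\le1$.
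\end{proof}

We have $\|\nabla f(\bar x^k)\|\le\|\nabla f(\bar y^k)\|+L\|\bar\eta^k\|$, so Lemma~\ref{le:transfer} gives
\[
\|\nabla f(\bar x^k)\|^2\le\frac{12}n\|\nabla L_\alpha(\mbf y^k)\|^2+\frac{6\kappa^2L}{n}L_\alpha(\mbf y^k)+3L^2\|\bar\eta^k\|^2 .
\]
By \eqref{eq:ybounds} and \eqref{eq:etabounds},
\[
\mc G_K\le\frac{48C_0B\Delta_K}{\beta K}+6\kappa^2L\Delta_K+\frac{3\beta L\sigma^2}{n}.
\]
The definition of $\Delta_K$ gives $\beta L\sigma^2/n\le n\Delta_K/(2\beta K)$, and $n\le C_0B$. The theorem follows. \qed

\subsection{Proof of Corollary \ref{co:main}}
The fourth bound on $\beta$ gives $\kappa=\beta L/p\le1$, so \eqref{eq:steps} holds. The first two give
\[
\Delta_K=\Delta+\frac{2\bar K\beta^2L\sigma^2}{n}+\frac{2\bar K\beta^3L^2\sigma^2}{p}\le5\Delta .
\]
The third gives $\kappa^2L=\beta^2L^3/p^2\le1/(\beta\bar K)$. Theorem~\ref{th:main} then yields $\mc G_K\le280C_0\frac Bn\frac{\Delta}{\beta\bar K}$. Bound $1/\beta$ by the sum of the reciprocals of the four terms. \qed

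\subsection{Proof of Theorem \ref{th:weighted}}
\textbf{Step 1: the weights.} Create one node for each update $k<K$, with time $k$, label $i_k$ and value $x_{i_k}^{k+1}$. Create an initial node for each agent $j$, with time $-1$, label $j$ and value $x^0$. For $0\le s\le K$, let $\last(j,s)$ be the latest node with label $j$ and time less than $s$. Its value is $x_j^s$, and its time is at least $s-B_j$.

The matrix $P=I-\gamma Q$ is symmetric and stochastic. Consider an auxiliary random walk, independent of the noise. It starts at $\last(j,K)$ with $j$ uniform. From update $k$ it moves to $\last(j,s_j^k)$ with probability $P_{i_kj}$, and it stops at an initial node. Let $a_k$ be the probability that it visits update $k$.

Let $V_k$ be the first node of the walk with time less than $k$. Let $\pi^k\in\R^n$ be the law of the label of $V_k$, and let $z^k$ be the value of $V_k$ averaged over the walk only. We have $V_k=V_{k+1}$ unless $V_{k+1}$ is update $k$, which has probability $a_k$. Since \eqref{eq:adsgd} reads $x_{i_k}^{k+1}=\sum_jP_{i_kj}x_j^{s_j^k}-\beta g_k$,
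\begin{equation}\label{eq:z}
z^{k+1}=z^k-\beta a_kg_k,\qquad \pi^{k+1}=\pi^k+\gamma a_kQ\mbf e_{i_k},\qquad z^0=x^0,\quad z^K=\bar x^K .
\end{equation}
The resulting identity $\bar x^K-x^0=-\beta\sum_ka_kg_k$ holds for arbitrary inputs $g_k$. So the $a_k$ are the coefficients in Lemma~\ref{le:adjoint} for $\lambda=0$, $v=\one/n$ and $N=K$. There $v^Tq=\beta A/n$ and $H_0\succeq0$, whence
\begin{equation}\label{eq:asq}
\sum_{k<K}a_k^2\le\frac{4A}{3n}.
\end{equation}

\textbf{Step 2: all agents receive nearly equal weight.} Let $c^k=\sum_{t<k}a_t(\mbf e_{i_t}-\one/n)$. Then $c^k\perp\one$, and $\gamma Qc^k=\pi^k-\pi^0$ by \eqref{eq:z}. Therefore
\begin{equation}\label{eq:c}
\|c^k\|\le\frac{\sqrt2}{\gamma\rho},\qquad\text{that is,}\qquad\beta L\|c^k\|\le\sqrt2\kappa .
\end{equation}

\textbf{Step 3: the total weight.} The walk descends from time $K$ to time $-1$. The choice of its starting node loses at most $\bar B$ time units in expectation. A move from update $k$ to label $j$ loses at most $B_j+D$, and at most $B_j$ if $j=i_k$. The label changes with probability at most $\gamma$. With $\mbf b=(B_1,\dots,B_n)$,
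\[
K\le\bar B+\sum_{k<K}a_k\big([P\mbf b]_{i_k}+\gamma D\big)=\bar B+\langle c^K,P\mbf b\rangle+A(\bar B+\gamma D).
\]
By \eqref{eq:c}, the first two terms on the right sum to at most $2\sqrt nB/(\gamma\rho)\le K/2$. Since $\gamma D\le\frac14$, we get $A\ge K/(3\bar B)$.

\textbf{Step 4: a corrected sequence.} Define $\tilde z^k=z^k+\beta\sum_ic_i^k\nabla f_i(z^k)$. It is $\mc F_k$-measurable, and $\tilde z^0=x^0$. By \eqref{eq:z} and the definition of $c^k$,
\begin{equation}\label{eq:ztilde}
\tilde z^{k+1}=\tilde z^k-\beta a_k\big(\nabla f(\tilde z^k)+\xi_k+\tilde\varepsilon_k\big).
\end{equation}
Here $\tilde\varepsilon_k=0$ if $a_k=0$, and otherwise
\[
\tilde\varepsilon_k=\nabla f_{i_k}(x_{i_k}^k)-\nabla f_{i_k}(z^k)+\nabla f(z^k)-\nabla f(\tilde z^k)
-\frac1{a_k}\sum_ic_i^{k+1}\big(\nabla f_i(z^{k+1})-\nabla f_i(z^k)\big).
\]
Let $\omega_k$ be the maximum of $\|x_i^k-x_j^t\|$ over all $i,j$ and $(k-D)^+\le t\le k$. The node $V_k$ equals $\last(j,s)$ for some $j$ and some $s\ge(k-D)^+$. Its time is less than $k$, so its value is $x_j^{\min\{s,k\}}$. Hence $\|z^k-x_i^k\|\le\omega_k$ for every $i$, and $\|z^k-\bar x^k\|\le\omega_k$. By \eqref{eq:c},
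\[
L\|\tilde z^k-z^k\|\le\sqrt2\kappa\big(\|\nabla F(\mbf x^k)\|+\sqrt nL\omega_k\big).
\]
The last term of $\tilde\varepsilon_k$ has norm at most $\sqrt n\|c^{k+1}\|\beta L\|g_k\|\le\sqrt{2n}\,\kappa\|g_k\|$. Since $\sqrt n\kappa\le1$,
\begin{equation}\label{eq:Xi}
\Xi_k\triangleq\|\tilde\varepsilon_k\|^2+L^2\|\tilde z^k-\bar x^k\|^2\lesssim L^2\omega_k^2+n\kappa^2\big(\|\nabla F(\mbf x^k)\|^2+\|\xi_k\|^2\big).
\end{equation}

\textbf{Step 5: bounding the errors.} Let $h_k=\|(\mbf x^k)^\perp\|$. Some agent is inactive at step $t$, so $\|\bar x^{t+1}-\bar x^t\|\le h_{t+1}+h_t$. Thus $\omega_k\le2\sum_{t=(k-D)^+}^kh_t$, and $\sum_{k<K}\omega_k^2\le4(D+1)^2\sum_{k<K}h_k^2$. Write $\mbf x^k=\mbf y^k+\bfeta^k$ and use Lemma~\ref{le:transfer}, \eqref{eq:ybounds} and \eqref{eq:etabounds}. This gives
\[
\frac1K\sum_{k<K}L^2\E h_k^2\lesssim n\kappa^2\Gamma,\qquad
\E\|\nabla F(\mbf x^k)\|^2\le4nL\Delta_K+2L^2\E\|\bfeta^k\|^2\lesssim n\Gamma .
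\]
By \eqref{eq:Xi}, $\sum_{k<K}\E\Xi_k\lesssim Kn^2(D+1)^2\kappa^2\Gamma$.

\textbf{Step 6: descent.} Write $G_k=\nabla f(\tilde z^k)$. Smoothness of $f$ and \eqref{eq:ztilde} give
\[
f(\tilde z^{k+1})\le f(\tilde z^k)-\beta a_k\langle G_k,G_k+\xi_k+\tilde\varepsilon_k\rangle+\tfrac32L\beta^2a_k^2\big(\|G_k\|^2+\|\xi_k\|^2+\|\tilde\varepsilon_k\|^2\big).
\]
We have $\E\langle G_k,\xi_k\rangle=0$, $|\langle G_k,\tilde\varepsilon_k\rangle|\le\frac14\|G_k\|^2+\|\tilde\varepsilon_k\|^2$ and $\beta La_k\le\frac14$. Sum over $k$ and use $f(x^0)-\inf f\le\Delta$:
\[
\tfrac38\sum_{k<K}a_k\E\|G_k\|^2\le\frac\Delta\beta+\tfrac32\beta L\sigma^2\sum_{k<K}a_k^2+\tfrac{11}8\sum_{k<K}\E\Xi_k .
\]
Also $\|\nabla f(\bar x^k)\|^2\le2\|G_k\|^2+2\Xi_k$. Divide by $A$, and apply \eqref{eq:asq}, Step 3 and Step 5. \qed

\subsection{Proof of Corollary \ref{co:weighted}}
Here $\kappa^2=n\bar BL\Delta/(\gamma^2\rho^2\sigma^2K)\le1/n^2$, so Theorem~\ref{th:weighted} applies. Its first two terms both equal $\sigma\sqrt{\bar BL\Delta/(nK)}$. Assumption~\ref{as:async} forces $\sum_i1/B_i\le1$, so $\bar B\ge n$. Hence $\Delta_K\le\Delta(1+4\bar B/n)\le5\bar B\Delta/n$. Moreover $\Delta/(\beta K)\le\sigma\sqrt{L\Delta}\le\sigma^2+L\Delta$. Therefore $\Gamma\lesssim C_0B\bar B(\sigma^2+L\Delta)/n$. Substituting this and the value of $\kappa^2$ gives the remaining term. \qed

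\subsection{Proof of Theorem \ref{th:adaptive}}
Lemmas \ref{le:energy}, \ref{le:window} and \ref{le:transfer} hold for every realization of the schedule. Apply them to $\mbf x^k$ itself. Its increments are $\delta_k=-\beta(r_k+\xi_k)$, where $r_k=\nabla_{i_k}L_\alpha(\hat{\mbf x}^k)$ is $\mc F_k$-measurable. Thus
\[
\E\langle r_k,\delta_k\rangle=-\beta\E\|r_k\|^2,\qquad\E\|\delta_k\|^2\le\beta^2(\E\|r_k\|^2+\sigma^2).
\]
Let $\Delta'=\Delta+\gamma(\tau+1)\beta K\sigma^2/n$. For $N\le K$, Lemma~\ref{le:energy} gives
\[
\E L_\alpha(\mbf x^N)+\frac{3\beta}4\sum_{k<N}\E\|r_k\|^2\le n\Delta' .
\]
So $\E R^2\le4n\Delta'/(3\beta)$ and $\E S^2\le\E R^2+K\sigma^2$. By Lemma~\ref{le:window},
\[
\sum_{k<K}\E\|\nabla L_\alpha(\mbf x^k)\|^2\le4B\,\E[R^2+\chi^2S^2]\le4B\Big(\frac{4C_0n\Delta'}{3\beta}+\chi^2K\sigma^2\Big).
\]
Lemma~\ref{le:transfer} gives $n\|\nabla f(\bar x^k)\|^2\le8\|\nabla L_\alpha(\mbf x^k)\|^2+4\kappa^2L\,L_\alpha(\mbf x^k)$, and the bound follows. For the stated step sizes, $\Delta'$ and $C_0$ are bounded in $K$. Both $1/(\beta K)$ and $\kappa^2$ are $\mc O(K^{-2/5})$, and $\chi^2=\mc O(K^{-4/5})$. \qed

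\section{Proof of the Lower Bounds}
\subsection{Proof of Proposition \ref{pr:lower}}
We use \cite[Theorem 3]{arjevani}, which states the following for absolute constants $c,c'>0$. Let $L,\Delta,\sigma>0$ and $\epsilon\le c'\sqrt{L\Delta}$. There are a distribution over $L$-smooth functions $\varphi$ with $\varphi(0)-\inf\varphi\le\Delta$, and an unbiased gradient oracle with variance at most $\sigma^2$, such that every randomized algorithm needs at least $cL\Delta\sigma^2/\epsilon^4$ queries to reach a query point $x$ with $\E\|\nabla\varphi(x)\|\le\epsilon$.

Take a schedule of period $B$ in which agents $2,\dots,n$ are active once per period and agent $1$ fills the other slots. Let $x^0=0$, let $f_1=0$ with an exact oracle, and let $f_2=\dots=f_n=\varphi$. Counting its output as one more query, the algorithm makes at most $(n-1)\lceil K/B\rceil+1\le3nK/B$ queries to $\varphi$. Choose $\epsilon^4=cL\Delta\sigma^2B/(4nK)$, which is admissible if $C$ is large enough. Then $\E\|\nabla\varphi(x^{\rm out})\|>\epsilon$ for some $\varphi$. Since $\|\nabla f\|\ge\frac12\|\nabla\varphi\|$, Jensen's inequality gives $\E\|\nabla f(x^{\rm out})\|^2\ge\epsilon^2/4$. \qed

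\subsection{Proof of Theorem \ref{th:lower}}
If agent $i$ is active and $j$ is the other agent, the update is
\[
x_i\leftarrow x_i-\tfrac\gamma2(x_i-x_j)-\beta\big(f_i'(x_i)+\xi_k\big),\qquad0<\gamma\le1 .
\]
The agents alternate in every instance except the last.

\textbf{Large steps.} Take $f_1=f_2=x^2/2$, $x^0=0$ and independent standard Gaussian noise. For $k\ge1$, the variance of $\bar x^k$ given $\mc F_{k-1}$ is $\beta^2/4$. So $\mc G_K\ge\beta^2/8$, and we may assume $\beta\le\frac12$.

\textbf{Slow progress.} Let $\nu=\min\{1,\frac1{2\beta K}\}$. Take $f_1=f_2=\nu x^2/2$, $x^0=\nu^{-1/2}$ and no noise. By induction, both coordinates at time $k\le K$ lie in $[(1-\beta\nu k)x^0,x^0]$. Hence $\bar x^k\ge x^0/2$ and $\mc G_K\ge\nu/4$. This is at least a constant if $\beta K\le100$. From now on $\beta K>100$, so $K>200$, and this instance gives
\begin{equation}\label{eq:lb1}
\mc G_K\gtrsim\frac1{\beta K}.
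\end{equation}

\textbf{Heterogeneity.} Take $f_1=(x+1)^2/2$, $f_2=(x-2)^2/4$, $x^0=0$ and no noise. Then $f'(x)=3x/4$. Both updates fix the point $(-2b,4b)$, where $b=\alpha/(3+2\alpha)$, and the average of this point is $b$. An update replaces the active agent's error by a combination of the two errors, with nonnegative coefficients that sum to at most $1-\beta/2$. After $k$ steps both errors are therefore at most $4b(1-\beta/2)^{\lfloor k/2\rfloor}$ in absolute value. For $k\ge K/2$ this is at most $4be^{-\beta K/10}\le b/2$, so $\bar x^k\ge b/2$. This instance gives
\begin{equation}\label{eq:lb2}
\mc G_K\gtrsim b^2\gtrsim\min\{\alpha^2,1\}.
\end{equation}

\textbf{An adaptive schedule.} Take $f_1=f_2=x^2/2$, $x^0=0$ and independent standard Gaussian noise. Modulo $3$, agent $1$ is active when $k\equiv0$ and agent $2$ when $k\equiv1$. When $k\equiv2$, the agent with the smaller value is active, and ties go to agent $1$. This schedule has $B=3$, and $i_k$ is $\mc F_k$-measurable.

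Let $u_k=x_1^k-x_2^k$ and $\psi=(\gamma+\beta)/2\le\frac34$. Let $\varsigma_k=1$ if $i_k=1$, and $\varsigma_k=-1$ otherwise. Since $x_{i_k}^k=\bar x^k+\varsigma_ku_k/2$,
\begin{align}
2\bar x^{k+1}&=2\bar x^k-\psi\varsigma_ku_k-\beta\bar x^k-\beta\xi_k,\label{eq:mean}\\
u_{k+1}&=(1-\psi)u_k-\beta\varsigma_k\bar x^k-\beta\varsigma_k\xi_k.\nonumber
\end{align}
Define $u_0^\circ=0$ and $u_{k+1}^\circ=(1-\psi)u_k^\circ-\beta\varsigma_k\xi_k$. Given $\mc F_k$, the variable $\varsigma_k\xi_k$ is standard Gaussian, so these variables are independent. Thus $u_k^\circ$ is a centered Gaussian with variance $\beta^2\frac{1-(1-\psi)^{2k}}{\psi(2-\psi)}$. For $k\ge1/\psi$ this gives
\begin{equation}\label{eq:gauss}
\E|u_k^\circ|\ge\beta\sqrt{\frac{1-e^{-2}}{\pi\psi}}\ge\frac\beta{2\sqrt\psi}.
\end{equation}
Next, $|u_{k+1}-u_{k+1}^\circ|\le(1-\psi)|u_k-u_k^\circ|+\beta|\bar x^k|$. Summing over $k<N$ yields
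\[
\psi\sum_{k<N}|u_k-u_k^\circ|\le\beta\sum_{k<N}|\bar x^k| .
\]
If $k\not\equiv2$, then $\varsigma_k$ is deterministic and $\E[-\varsigma_ku_k]\ge-\E|u_k-u_k^\circ|$. If $k\equiv2$, then $-\varsigma_ku_k=|u_k|\ge|u_k^\circ|-|u_k-u_k^\circ|$. Summing \eqref{eq:mean} and taking expectations, we obtain
\begin{equation}\label{eq:drift}
2\E\bar x^N+2\beta\sum_{k<N}\E|\bar x^k|\ge\psi\sum_{k<N,\ k\equiv2}\E|u_k^\circ| .
\end{equation}

In this instance $\mc G_K=\frac1K\sum_{k<K}\E(\bar x^k)^2$. Choose $N\in[K/2,K)$ with $\E(\bar x^N)^2\le3\mc G_K$. By Cauchy--Schwarz, the left side of \eqref{eq:drift} is at most $(4+2\beta K)\sqrt{\mc G_K}\le3\beta K\sqrt{\mc G_K}$. We have $1/\psi\le2/\beta\le K/50$, and at least $K/8$ indices $k\equiv2$ lie in $[K/50,K/2)$. By \eqref{eq:gauss}, the right side is at least $\beta K\sqrt\psi/16$. This instance gives
\begin{equation}\label{eq:lb3}
\mc G_K\ge\frac{\psi}{48^2}\gtrsim\frac\beta\alpha .
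\end{equation}

\textbf{Combining the instances.} If $\alpha\ge1$, then \eqref{eq:lb2} suffices. Otherwise, the largest of the bounds \eqref{eq:lb1}, \eqref{eq:lb2} and \eqref{eq:lb3} is at least a constant times their weighted geometric mean
\[
\Big(\frac1{\beta K}\Big)^{2/5}\big(\alpha^2\big)^{1/5}\Big(\frac\beta\alpha\Big)^{2/5}=K^{-2/5}.
\]
This proves the theorem. \qed

\end{document}
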